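# On the Number of Cramer-Type Formulas for Linear Equations with Directed Interval Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the algebraic solution of $\mathbf A\times\mathbf x=\mathbf b$ in directed (Kaucher) interval arithmetic is given by a finite formula in the entries of $\mathbf A$ and $\mathbf b$, valid for all $\mathbf b$. Interval constants are allowed, but tests are not. We consider the $n\times n$ matrices for which the system has exactly one solution for every $\mathbf b$. We prove that one formula serves a semialgebraic class of such matrices if and only if the Lipschitz constant of the solution operator is locally bounded on the class. For $n\le2$ one formula serves all of them. For $n\ge3$ the least number of formulas that together serve all of them lies between $n^2-2n$ and $n^2-n+1$, and it does not decrease if radicals and analytic functions are admitted. Outside an explicit null set of matrices, one formula suffices for each $n$. We also determine when the solution is a sum of contributions of the single components of $\mathbf b$.

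## 1 Introduction

The algebraic solution of a linear system with an interval $n\times n$ matrix $\mathbf A$ and an interval vector $\mathbf b$ is a vector $\mathbf x$ of directed intervals satisfying

$$\mathbf A\times\mathbf x=\mathbf b \tag{1}$$

in the arithmetic of E. Kaucher [3]. Three groups of results on this problem are relevant here:

i) *Iterative methods* were studied by L. Kupriyanova [5], by S. Markov, E. Popova and Ch. Ullrich [8], and by S. Shary [12].

ii) *Closed formulas* are known for classes of single equations [11] and for real matrices. A Cramer-type formula for special real matrices was proposed in [8]. For a general real matrix $A$, system (1) splits into a system with matrix $A$ for the midpoints and a system with matrix $|A|=(|a_{ij}|)$ for the radii, see [7].

iii) *Negative results* concern the cost. A. Lakeyev [6] showed that the general problem is NP-hard.

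Symbolic treatment of (1) is regarded as possible only in very special cases, because the distributive law fails [12, Section 3]. Neither this failure nor NP-hardness decides whether a closed formula exists. For real systems, one formula solves every uniquely solvable system of a given order. We ask how many formulas are needed for directed intervals. We have not found this question in the literature.

Denote by $U_n$ the set of matrices for which (1) has exactly one solution for every $\mathbf b$. A formula is built from the data and from constants by the interval operations. It *solves* $\mathbf A$ if it is defined and correct for all $\mathbf b$. For a fixed $\mathbf A\in U_n$ the solution is piecewise linear in $\mathbf b$, so its endpoints can be written with maxima and minima of linear functions [10]. The difficulty is to do this uniformly in $\mathbf A$. Computation with maxima but without tests has been studied for network problems by C. Hertrich and L. Sering [2], and counting unavoidable case distinctions is an idea of S. Smale [13]. In our problem the solution is unique, and the obstruction comes from its sensitivity to $\mathbf b$.

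Our aims are:

i) to characterize the semialgebraic subclasses of $U_n$ solved by one formula (Proposition 3.2);

ii) to show that one formula solves all matrices in $U_n$ outside an explicit null set, and all of $U_n$ if $n\le2$ (Propositions 4.1 and 4.2);

iii) to prove our main result: for $n\ge3$ the number of formulas needed for $U_n$ lies between $n^2-2n$ and $n^2-n+1$, with or without radicals (Proposition 4.3);

iv) to find the matrices in $U_n$ admitting a formula of the additive shape used in [8], and to correct the formula given there (Section 5).

## 2 Expressions in directed interval arithmetic

Our notation is that of [8]. The set $D$ of directed intervals $\mathbf a=[a^-,a^+]$ is identified with $R^2$, and $D^n$ with $R^{2n}$. The words *linear*, *ray* and *cone* refer to this vector space, whose subtraction is written $-_h$. A real number $a$ is identified with $[a,a]$. We put

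$$\overline{\mathbf a}=[a^+,a^-],\quad -\mathbf a=[-a^+,-a^-],\quad \operatorname{mid}\mathbf a=\tfrac12(a^++a^-),\quad \operatorname{rad}\mathbf a=\tfrac12(a^+-a^-),$$

and $\|\mathbf a\|=\max\{|a^-|,|a^+|\}=|\operatorname{mid}\mathbf a|+|\operatorname{rad}\mathbf a|$. Vectors carry the maximum norm and matrices the row sum norm. An interval is *symmetric* if its midpoint is zero.

Let $Z=\{a^-\le0\le a^+\}$ and $\overline Z=\{a^+\le0\le a^-\}$, and let $Z^*$, $\overline Z^*$ be the interiors of these quadrants. Put $\mathcal T=Z\cup\overline Z$, $\mathcal T^*=Z^*\cup\overline Z^*$ and $D^*=D\setminus\mathcal T^*$.

For real $t$ write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. Kaucher's product is given by Lakeyev's formulas, see [12]:

$$\begin{aligned}(\mathbf a\times\mathbf x)^-&=\max\{a^-_+x^-_+,\,a^+_-x^+_-\}-\max\{a^+_+x^-_-,\,a^-_-x^+_+\},\\ (\mathbf a\times\mathbf x)^+&=\max\{a^+_+x^+_+,\,a^-_-x^-_-\}-\max\{a^-_+x^+_-,\,a^+_-x^-_+\}.\end{aligned}\tag{2}$$

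It is commutative and associative, and $\|\mathbf a\times\mathbf x-_h\mathbf a\times\mathbf y\|\le\|\mathbf a\|\,\|\mathbf x-_h\mathbf y\|$. For $\mathbf a\notin\mathcal T$ let $1/\mathbf a=[1/a^+,1/a^-]$. Then $1/\overline{\mathbf a}$ is the multiplicative inverse of $\mathbf a$. Two cases of (2) are

$$\mathbf a\times[-u,v]=[-(a^+u_+-a^-u_-),\ a^+v_+-a^-v_-],\qquad a^-,a^+\ge0, \tag{3}$$

$$[-p,q]\times[-u,v]=[-\max\{qu,pv,0\},\ \max\{pu,qv,0\}],\qquad p,q\ge0. \tag{4}$$

All other cases follow from $(-\mathbf a)\times\mathbf x=-(\mathbf a\times\mathbf x)$ and $\overline{\mathbf a}\times\overline{\mathbf x}=\overline{\mathbf a\times\mathbf x}$. We read off four properties of the map $\mathbf x\mapsto\mathbf a\times\mathbf x$.

**(P1)** It is continuous, positively homogeneous and linear between its *break rays*. A real $\mathbf a$ has no break rays. For non-real $\mathbf a\in D^*$ they are the four half-axes. For $\mathbf a\in Z^*$ (resp. $\overline Z^*$) they are the rays through $\mathbf a$ and $-\mathbf a$ and the two half-axes bounding $\overline Z$ (resp. $Z$).

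**(P2)** On each piece, each endpoint of the product is one of the five forms $0$, $a^\lambda x^\mu$ with $\lambda,\mu\in\{+,-\}$.

**(P3)** For non-zero $\mathbf x\in Z$ (resp. $\overline Z$) we have $\mathbf a\times\mathbf x=0$ exactly when $\mathbf a\in\overline Z$ (resp. $Z$).

**(P4)** The product $\mathbf a\times[-r,r]$ is symmetric, with radius $\alpha r_+-\beta r_-$. The *slopes* $\alpha,\beta$ are non-negative. The larger one is $\|\mathbf a\|$, and the smaller one vanishes exactly when $\mathbf a\in\mathcal T$.

We use three kinds of finite expressions:

- An *interval expression* is built from variables and constants in $D$ by $+$, $\times$, dualization and inversion.
- A *real expression* is built from real variables and constants by the four arithmetic operations and $|\cdot|$. It may therefore contain $\max$ and $\min$.
- An *extended expression* is a real expression that may also use $k$-th roots of non-negative numbers, and real analytic functions of one variable on their open domains.

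An expression is *defined* at a point if every operation in it receives an admissible argument there.

**Proposition 2.1** *A map from a set $X\subseteq D^m$ to $D$ is given by an interval expression defined on $X$ if and only if its endpoints are given by real expressions in the endpoints of the arguments, defined on $X$. The only non-real constant needed is $\mathbf e=[-1,1]$.*

**Proof.** One direction follows from (2). For the other, note that $\operatorname{mid}\mathbf x=\frac12\times(\mathbf x+\overline{\mathbf x})$. Put $r=\operatorname{rad}\mathbf x$ and $\mathbf s=\mathbf x+(-1)\times\operatorname{mid}\mathbf x=[-r,r]$. By (3), (4) and duality,

$$\mu:=\operatorname{mid}\big((1+\mathbf s)\times(1+\mathbf s)\big)=1+\min\{r^2,|r|\}>|r|.$$

Hence $(1+\mathbf e)\times(\mu+\mathbf s)=[0,2(\mu+r)]$, and the midpoint of this interval minus $\mu$ is $r$. Thus $\operatorname{rad}\mathbf x$, $x^-$ and $x^+$ are interval expressions in $\mathbf x$.

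On real numbers the interval operations are the usual ones, and $|t|=\operatorname{rad}(t\times\mathbf e)$. Finally, the interval with midpoint $m$ and radius $r$ is $m+r_+\times\mathbf e+r_-\times\overline{\mathbf e}$. □

The next statement is an application of standard facts on integral dependence.

**Proposition 2.2** *Let $f$ be an extended expression defined on $X\subseteq R^m$, and let $z_0\in X$. There are functions $c_1,\dots,c_d$, analytic on a neighbourhood $V$ of $z_0$ in $R^m$, such that $f^d+c_1f^{d-1}+\dots+c_d=0$ on $X\cap V$.*

**Proof.** All subexpressions are continuous on $X$. Let $\mathcal O$ be the ring of germs of analytic functions at $z_0$. Consider the germs at $z_0$ of continuous functions on $X$ that are integral over $\mathcal O$. They form a ring containing the coordinates and the constants. This ring contains a germ whenever it contains a power of that germ. This takes care of sums, products, absolute values and roots.

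Let $g$ satisfy a monic equation $p(z,g(z))=0$, and let $\varphi$ be analytic at $t_0=g(z_0)$. The case $\varphi(t)=1/t$ covers division. By the Weierstrass division theorem [4], near $(z_0,t_0)$ we have $\varphi(t)=q(z,t)p(z,t)+r(z,t)$ with $q$ analytic and $r\in\mathcal O[t]$. Since $g$ is continuous, $\varphi(g(z))=r(z,g(z))$ for $z\in X$ near $z_0$. So $\varphi(g)$ is integral. □

## 3 Closed formulas for interval algebraic systems

For the $j$-th column of $\mathbf A$, cut the plane into closed sectors along the half-axes and along the rays through $\pm\mathbf a_{ij}$ for $\mathbf a_{ij}\in\mathcal T^*$. A *cell* is a product of $n$ sectors, one for each column. On a cell, $\mathbf x\mapsto\mathbf A\times\mathbf x$ is given by a real $2n\times2n$ *cell matrix* $J$.

If this map is injective, its image is an open cone containing $0$, by invariance of domain. Hence injectivity already implies $\mathbf A\in U_n$.

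For $\mathbf A\in U_n$ let $\kappa(\mathbf A)$ be the Lipschitz constant of the solution operator $\mathbf b\mapsto\mathbf x$. The cell matrices are non-singular, and the images of the cells are convex cones covering $D^n$. Therefore

$$\kappa(\mathbf A)=\max\{\|J^{-1}\|: J\text{ is a cell matrix of }\mathbf A\}. \tag{5}$$

We call $\kappa$ *locally bounded on* $\Omega\subseteq U_n$ if each point of $\Omega$ has a neighbourhood $V$ such that $\kappa$ is bounded on $V\cap\Omega$. By the Tarski–Seidenberg theorem, $U_n$, $\kappa$ and the particular classes considered in Section 4 are semialgebraic.

A *formula* is an $n$-tuple of interval expressions in the entries of $\mathbf A$ and $\mathbf b$. An *extended formula* is a $2n$-tuple of extended expressions in their endpoints. Either of them *solves* $\mathbf A$ if, for every $\mathbf b\in D^n$, it is defined at $(\mathbf A,\mathbf b)$ and returns the solution of (1).

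We first construct a formula with a parameter $K>0$. Replace each endpoint of each product $\mathbf a_{ij}\times\mathbf x_j$ by one of the five forms in (P2). This gives a list $\mathcal J$ of $25^{n^2}$ matrices, each depending linearly on $\mathbf A$. For every $\mathbf A$ the list contains all cell matrices.

For $J\in\mathcal J$ let $\Delta_J=\det J$, and let $\Delta_{J,k}$ be this determinant with the $k$-th column replaced by $\mathbf b\in R^{2n}$. Define $\mathbf y_J\in D^n$ through its $2n$ coordinates $y_{J,k}$, and then define $\xi_1,\dots,\xi_{2n}$, by

$$y_{J,k}=\frac{\Delta_J\,\Delta_{J,k}}{\max\{\Delta_J^2,\;K^{-4n}\}},\qquad \xi_k=\max_{J\in\mathcal J}\Big(y_{J,k}-K\,\|\mathbf A\times\mathbf y_J-_h\mathbf b\|\Big). \tag{6}$$

The maximum is modelled on McShane's extension formula [9]. By Proposition 2.1, (6) can be written with interval expressions, defined for all $\mathbf A$, $\mathbf b$ and $K>0$.

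**Proposition 3.1** *If $\mathbf A\in U_n$ and $K\ge\kappa(\mathbf A)$, then $\xi_1,\dots,\xi_{2n}$ are the coordinates of the solution of (1).*

**Proof.** Let $\mathbf x$ be the solution. We have $\|\mathbf y_J-_h\mathbf x\|\le K\|\mathbf A\times\mathbf y_J-_h\mathbf b\|$. So no term of the maximum exceeds the $k$-th coordinate of $\mathbf x$.

Let $J$ be the matrix of a cell containing $\mathbf x$. By (5) the eigenvalues of $J^{-1}$ have modulus at most $K$, so $|\Delta_J|\ge K^{-2n}$. Cramer's rule gives $\mathbf y_J=\mathbf x$, and the term of this $J$ attains the bound. □

**Proposition 3.2** *For $\Omega\subseteq U_n$ consider the statements:*

*i) one formula solves all $\mathbf A\in\Omega$;*

*ii) one extended formula solves all $\mathbf A\in\Omega$;*

*iii) $\kappa$ is locally bounded on $\Omega$.*

*Then i) implies ii), and ii) implies iii). If $\Omega$ is semialgebraic, the three are equivalent.*

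**Proof.** The first implication follows from Proposition 2.1.

Assume ii). Fix $\mathbf A_0\in\Omega$ and a coordinate $f(\mathbf A,\mathbf b)$ of the solution. Apply Proposition 2.2 to $X=\Omega\times D^n$ at $(\mathbf A_0,0)$. We obtain a neighbourhood $V$ of $\mathbf A_0$, a ball $B=\{\|\mathbf b\|<\delta\}$, and a polynomial $p(\mathbf A,\mathbf b,t)$, monic in $t$, such that $p(\mathbf A,\mathbf b,f(\mathbf A,\mathbf b))=0$ on $(V\cap\Omega)\times B$. We may assume that its coefficients are analytic and bounded by a constant $C$ on $V\times B$.

Take $\mathbf A\in V\cap\Omega$ and one of its cells, with matrix $J$. On the image of the cell, $f(\mathbf A,\cdot)$ is the linear form $\ell$ given by a row of $J^{-1}$. This image is a cone with interior points. So the analytic function $p(\mathbf A,\mathbf b,\ell(\mathbf b))$ vanishes on an open part of $B$, and hence on all of $B$. Cauchy's bound for roots gives $|\ell|\le1+C$ on $B$. The row therefore has norm at most $(1+C)/\delta$, however narrow the cell is. Doing this for all $2n$ coordinates, we obtain iii) from (5).

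Now assume iii), with $\Omega$ semialgebraic. Let $\Gamma$ be the closure of the set of pairs $(\mathbf A,t)$ with $\mathbf A\in\Omega$ and $t=1/(1+\kappa(\mathbf A))$. The set $W=\{\mathbf A:(\mathbf A,0)\in\Gamma\}$ is closed and semialgebraic, and it misses $\Omega$ by iii). We use three facts from [1].

- A closed semialgebraic set is a finite union of sets $\{f_{i1}\ge0,\dots,f_{il}\ge0\}$ with polynomials $f_{ij}$ (Theorem 2.7.2).
- If $f,h$ are continuous semialgebraic functions on a closed semialgebraic set and $h$ vanishes wherever $f$ does, then $h^d=gf$ for some $d\ge1$ and some continuous semialgebraic $g$ (Theorem 2.6.6).
- A continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth (Proposition 2.6.2).

By the first fact, $W$ is the zero set of a non-negative real expression $h=\min_i\sum_j(f_{ij})_-$. If $W$ is empty, take $h=1$. The other two facts, applied to $t$ and $h$ on $\Gamma$, give $h(\mathbf A)^d\le C'(1+\|\mathbf A\|)^{d'}t$ for some constants $C'$, $d$, $d'$, with $d,d'$ positive integers. Hence

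$$K(\mathbf A)=C'(1+\|\mathbf A\|)^{d'}/h(\mathbf A)^d$$

is a real expression, defined on $\Omega$ and at least $\kappa$ there. Substituting it into (6) proves i). □

Put $\Omega^{(0)}=\Omega$. Let $\Omega^{(k+1)}$ consist of those points of $\Omega^{(k)}$ in every neighbourhood of which the restriction of $\kappa$ to $\Omega^{(k)}$ is unbounded.

**Corollary 3.1** *Let $\Omega\subseteq U_n$ be semialgebraic. The least number of formulas such that every $\mathbf A\in\Omega$ is solved by one of them is the least $k$ with $\Omega^{(k)}=\emptyset$. The same holds for extended formulas.*

**Proof.** Each set $\Omega^{(i)}\setminus\Omega^{(i+1)}$ is semialgebraic and satisfies iii). So $k$ formulas suffice if $\Omega^{(k)}=\emptyset$.

Suppose that $\mathbf A_0\in\Omega^{(k)}$ and that a family of extended formulas covers $\Omega$. Choose a member solving $\mathbf A_0$, and apply Proposition 3.2 to the set of all matrices in $\Omega$ that it solves. There are an open $V_0\ni\mathbf A_0$ and a number $K_0$ such that $\kappa\le K_0$ at all of these matrices in $V_0$.

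If $k\ge1$, choose $\mathbf A_1\in V_0\cap\Omega^{(k-1)}$ with $\kappa(\mathbf A_1)>K_0$. It requires a second member of the family, for which we obtain in the same way an open set $V_1\subseteq V_0$ containing $\mathbf A_1$ and a bound $K_1\ge K_0$. Continuing down to $\Omega^{(0)}$, we find $k+1$ different members. □

## 4 The number of formulas

Denote by $c(n)$ the number given by Corollary 3.1 for $\Omega=U_n$. Call two intervals *proportional* if one is the product of the other with a non-zero real number. A *tie* of $\mathbf A$ is one of the following:

a) an entry with exactly one zero endpoint;

b) a non-zero symmetric entry;

c) two proportional non-symmetric entries from $\mathcal T^*$ in one column.

The matrices with ties form a null set, and real matrices have no ties.

In each column, count the proportionality classes of the non-symmetric entries from $\mathcal T^*$. Equivalently, count the different pairs of rays through $\pm\mathbf a_{ij}$ for these entries. Let $\omega(\mathbf A)$ be the sum of the counts over all columns.

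**Proposition 4.1** *One formula solves all matrices in $U_n$ without ties. For each $k$, one formula solves all $\mathbf A\in U_n$ with $\omega(\mathbf A)=k$. In particular, one formula solves all matrices in $U_n$ with entries in $D^*$.*

**Proof.** Fix $\mathbf A$ in one of these classes, and let $\mathbf A'$ be close to $\mathbf A$. Say that $\mathbf A'$ *breaks a tie* if an entry of type a) moves into $\mathcal T^*$, or an entry of type b) becomes non-symmetric, or two entries of type c) cease to be proportional.

Next to each pair of rays counted by $\omega(\mathbf A)$ there is a pair counted by $\omega(\mathbf A')$. A broken tie produces a further pair. It lies near the axes in case a), near the line of symmetric intervals in case b), and near an old pair in case c). Thus a broken tie forces $\omega(\mathbf A')>\omega(\mathbf A)$. So if $\mathbf A'$ lies in the same class as $\mathbf A$, it breaks no tie.

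For such $\mathbf A'$, let $\mathbf A''$ be $\mathbf A'$ with zeros put wherever $\mathbf A$ has zeros. The cutting rays of $\mathbf A''$ correspond one-to-one to those of $\mathbf A$, in the same cyclic order. By (3) and (4), the matrices of corresponding cells differ by $O(\|\mathbf A'-_h\mathbf A\|)$. Each cell of $\mathbf A'$ lies in a cell of $\mathbf A''$, and by (P2) their matrices differ by a quantity of the same order.

Every cell matrix of $\mathbf A'$ is therefore close to a cell matrix of $\mathbf A$. By (5), $\kappa$ is locally bounded on the class, and Proposition 3.2 applies. Matrices with entries in $D^*$ have $\omega=0$. □

**Proposition 4.2** *We have $c(1)=c(2)=1$.*

**Proof.** For $n=1$ we have $U_1=D\setminus\mathcal T$, and the formula is $\mathbf b/\overline{\mathbf a}$.

The set $U_2$ is the union of five relatively closed subsets: the one where all entries lie in $D^*$, and the four where a given entry lies in $\mathcal T$. By Proposition 3.2 it suffices to show that $\kappa$ is locally bounded on each. The first was treated in Proposition 4.1. For the others, after permuting rows and columns, we may assume $\mathbf a_{12}\in\mathcal T$.

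Restrict $\mathbf x\mapsto\mathbf A\times\mathbf x$ to symmetric intervals. By (P4) we obtain an injective map of the plane of radii. On each quadrant it has a matrix $(\alpha_{ij})$ of non-negative slopes. The four determinants have the same strict sign, since otherwise the map would collapse a quadrant or fold along a half-axis. On some quadrant $\alpha_{12}=0$, so this sign is positive. Hence $\alpha_{11}\alpha_{22}>0$ on all quadrants, which means $\mathbf a_{11},\mathbf a_{22}\notin\mathcal T$.

With $\mathbf y_j=\mathbf a_{jj}\times\mathbf x_j$ the system becomes

$$\mathbf y_1+\mathbf c_1\times\mathbf y_2=\mathbf b_1,\qquad \mathbf c_2\times\mathbf y_1+\mathbf y_2=\mathbf b_2,$$

where $\mathbf c_1=\mathbf a_{12}/\overline{\mathbf a_{22}}\in\mathcal T$ and $\mathbf c_2=\mathbf a_{21}/\overline{\mathbf a_{11}}$. The same argument applies to this system. On a quadrant with slopes $\|\mathbf c_1\|$ and $\|\mathbf c_2\|$ it gives $\|\mathbf c_1\|\|\mathbf c_2\|<1$. The Lipschitz estimate for the product now yields

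$$\kappa(\mathbf A)\le\max_j\|1/\mathbf a_{jj}\|\cdot\frac{1+\max_j\|\mathbf c_j\|}{1-\|\mathbf c_1\|\|\mathbf c_2\|}.$$

The right-hand side is continuous on the subset considered. □

For $n\ge3$, breaking a tie can open a narrow cell with an almost singular matrix. Let $\mathbf a=[-p,q]$ with $0\le q\le p$, and let $\mathbf x$ have midpoint $m$ and radius $r$. By (4), the midpoint and radius of $\mathbf a\times\mathbf x$ form one of the pairs

$$(0,0),\quad (-pm,\,pr),\quad \tfrac{r+m}2\,(q-p,\,p+q),\quad \tfrac{r-m}2\,(p-q,\,p+q). \tag{7}$$

If $q<p$, the second pair is valid for all $\mathbf x$ near $[-1,1]$. If $q=p$, it is not needed. Put $p'=p$ in the first case and $p'=0$ in the second. Writing $\delta$ for the increment between two arguments and summing along the segment that joins them, we get

$$|\delta\operatorname{mid}(\mathbf a\times\mathbf x)|\le p'\max\{|\delta m|,|\delta r|\},\qquad |\delta\operatorname{rad}(\mathbf a\times\mathbf x)|\le p\,(|\delta m|+|\delta r|). \tag{8}$$

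**Example.** For $0\le t\le\frac12$ let

$$\mathbf A(t)=\begin{pmatrix}[-1+t,\;1-2t]&1&1\\1&1&0\\-2&0&1\end{pmatrix}.$$

Suppose that two vectors have the same image. Eliminating the last two unknowns gives $\delta m_1=-\delta\operatorname{mid}(\mathbf a_{11}\times\mathbf x_1)$ and $3\delta r_1=\delta\operatorname{rad}(\mathbf a_{11}\times\mathbf x_1)$. By (8), $|\delta r_1|\le\frac12|\delta m_1|$ and $|\delta m_1|\le p'|\delta m_1|$. Here $p'<1$ for every $t$, including $t=0$. So the two vectors coincide, and $\mathbf A(t)\in U_3$.

For $t>0$, take $\mathbf x_1=[-1,1]$ and shift the midpoints of $\mathbf x$ by $\eta(1,-1,2)$ with small $\eta$. The image moves by $(t\eta,0,0)$, so $\kappa(\mathbf A(t))\ge2/t$. No single extended formula solves this family.

The proof of the main result repeats this effect, on ever smaller scales, in almost every position of the matrix.

**Proposition 4.3** *For $n\ge3$,*

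$$n^2-2n\le c(n)\le n^2-n+1.$$

*The lower bound holds even for extended formulas, and even if only the matrices in $U_n$ with proper entries ($a^-\le a^+$) have to be solved.*

**Proof.** Suppose that all entries of the $j$-th column lie in $\mathcal T^*$. By (4) and (P3), their products with $\mathbf x_j=[-u,1]$ do not depend on $u$ for small $u>0$, so $\mathbf A\notin U_n$. Thus $0\le\omega\le n(n-1)$ on $U_n$, and Proposition 4.1 gives the upper bound. We prove the lower bound in four steps.

*Step 1: a family of matrices.* Let $N$ be the stochastic matrix whose non-zero entries are

$$N_{12}=N_{13}=\tfrac12,\qquad N_{23}=N_{34}=\dots=N_{n-1,n}=N_{n1}=1.$$

Its graph is strongly connected and has cycles of lengths $n$ and $n-1$. So $N$ is primitive and $I+N$ is non-singular. There are $s=n^2-2n-1$ off-diagonal positions where $N$ vanishes. Number them $1,\dots,s$.

For $P\ge0$, the spectral radius $\rho(N+P)$ is continuous and strictly increasing in each entry of $P$, by the Perron–Frobenius theorem. The Perron vector, scaled to norm $1$, is continuous in $P$ and equals $(1,\dots,1)$ at $P=0$. Hence we can choose $\varepsilon>0$ such that:

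- $n\varepsilon\|(\lambda I+N)^{-1}\|\le\frac13$ for $1\le\lambda\le1+\varepsilon$;
- all components of the Perron vector are at least $\frac12$ when the entries of $P$ are at most $\varepsilon$.

Let $P_0$ have the single non-zero entry $\varepsilon/2$ in position $1$, and fix $\lambda=\rho(N+P_0)\in(1,1+\varepsilon)$.

We consider the matrices $\mathbf A$ obtained from $\lambda I-N$ by placing intervals $[-p_l,q_l]$, with $0\le q_l\le p_l<\varepsilon$, in the positions $l=1,\dots,s$. Let $P$ and $P'$ be the real matrices with $p_l$ and $p'_l$ in these positions and zeros elsewhere. Put $\rho'=\rho(N+P')$, and let $w$ be the corresponding Perron vector.

*Step 2: if $\rho'<\lambda$, then $\mathbf A\in U_n$.* Let two vectors have the same image, and let $\delta m,\delta r\in R^n$ be the increments of their midpoints and radii. The real entries act on the radii through $\lambda I+N$. By (8),

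$$\|\delta r\|\le\tfrac13(\|\delta m\|+\|\delta r\|),\qquad\text{so}\qquad \|\delta r\|\le\tfrac12\|\delta m\|.$$

Put $\mu=\max_j|\delta m_j|/w_j$. Since $\frac12\le w_j\le1$, both $|\delta m_j|$ and $|\delta r_j|$ are at most $\mu w_j$. The equations for the midpoints, together with (8), give

$$\lambda|\delta m_i|\le\mu\,\big((N+P')w\big)_i=\mu\rho'w_i .$$

Hence $\lambda\mu\le\rho'\mu$, so $\mu=0$ and the two vectors coincide.

*Step 3: if $\rho'<\lambda$, then*

$$\kappa(\mathbf A)\ge\frac1{\lambda-\rho'+\|P-P'\|}. \tag{9}$$

Take all $\mathbf x_j=[-1,1]$ and shift the midpoints by $\eta w$, with small $\eta>0$. By (7), the midpoints of the image move by $\eta(\lambda I-N-P')w=\eta(\lambda-\rho')w$. Its radii move by $\eta(P-P')w$. This gives (9).

*Step 4: a chain of ties.* For $0\le k<s$, call $\mathbf A$ *of stage $k$* if

$$q_l<p_l\ \ (l\le k),\qquad q_{k+1}=p_{k+1}>0,\qquad p_l=0\ \ (l>k+1),\qquad \rho(N+P)=\lambda .$$

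Call it *of stage $s$* if $q_l<p_l$ for all $l$ and $\rho(N+P)<\lambda$. At every stage $\rho'<\lambda$, so $\mathbf A\in U_n$. By the choice of $\lambda$, a matrix of stage $0$ exists.

Let $\mathbf A$ be of stage $k<s$. For small $t>0$, replace its entry $[-p,p]$ in position $k+1$ by $[-p+t,\,p-2t]$. The new $\rho'$ is less than $\lambda$ and tends to $\lambda$ as $t\to0$. If $k+1<s$, also place $[-\sigma,\sigma]$ in position $k+2$, with $\sigma>0$ chosen to restore $\rho(N+P)=\lambda$. By continuity and strict monotonicity of $\rho$, such a $\sigma$ exists for small $t$ and tends to $0$ with $t$.

The resulting matrices are of stage $k+1$ and converge to $\mathbf A$. By (9), their values of $\kappa$ tend to infinity.

Let $\Omega$ be the set of matrices in $U_n$ with proper entries. By induction on $i$, all matrices of stage at most $s-i$ belong to $\Omega^{(i)}$. So $\Omega^{(s)}\ne\emptyset$, and by Corollary 3.1 at least $s+1=n^2-2n$ formulas are needed. □

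We do not know the exact value of $c(n)$ for $n\ge3$.

## 5 Formulas of special type

Like the classical rule, the formula in [8] is a sum of terms, each involving one component of $\mathbf b$. The next result shows that this shape hardly extends beyond real matrices. A column is called *real* if all its entries are real.

**Proposition 5.1** *Let $\mathbf A\in U_n$. The solution of (1) has the form $\mathbf x=g_1(\mathbf b_1)+\dots+g_n(\mathbf b_n)$, with maps $g_i:D\to D^n$, if and only if every non-real column contains an entry that is the only non-zero entry of its row.*

**Proof.** Suppose that the condition holds. The distinguished rows give the unknowns of the non-real columns as $\mathbf x_j=\mathbf b_i/\overline{\mathbf a_{ij}}$. Substituting them leaves a uniquely solvable real system, whose solution is additive in the right-hand side. This gives the required form.

Conversely, let $F(\mathbf x)=\mathbf A\times\mathbf x$, and let $G=F^{-1}$ have this form. We may assume $g_i(0)=0$. Then each $g_i$ is piecewise linear and positively homogeneous.

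For a piecewise linear map $H$ with directional derivative $h$ at a point $x$, let $L_H(x)$ be the space of vectors $z$ such that $h(y+tz)=h(y)+th(z)$ for all $y$ and all real $t$. The operations here are those of $R^{2n}$. The derivatives of $F$ at $\mathbf x$ and of $G$ at $F(\mathbf x)$ are mutually inverse. So the first maps $L_F(\mathbf x)$ isomorphically onto $L_G(F(\mathbf x))$.

Both $F$ and $G$ are sums of functions of single components. Hence both spaces are products of subspaces of the $n$ coordinate planes. By (P1), the $j$-th factor of $L_F(\mathbf x)$ is the whole plane if column $j$ is real. For a non-real column it is $\{0\}$ if $\mathbf x_j=0$, and it is a line if $\mathbf x_j\ne0$ lies on a break ray of an entry.

Take $\mathbf x=0$. Let $I$ be the set of rows that vanish in all real columns, and let $S$ be the set of non-real columns. The $i$-th factor of $L_G(0)=F(L_F(0))$ is $\{0\}$ for $i\in I$ and the whole plane otherwise. Comparing dimensions gives $|I|=|S|$. Thus $\mathbf A$ is block triangular, and its block $\mathbf B$ with rows $I$ and columns $S$ is uniquely solvable. Moreover, $g_i$ is linear for $i\notin I$.

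Next let $\mathbf x$ have a single non-zero component $\mathbf x_j$, with $j\in S$, lying on a break ray of column $j$. Put $\mathbf b=F(\mathbf x)$. Then $\dim L_G(\mathbf b)=2(n-|I|)+1$. For $i\in I$, the $i$-th factor of this space is $\{0\}$ if $\mathbf b_i=0$, and it contains $\mathbf b_i$ by homogeneity. So exactly one entry in column $j$ of $\mathbf B$ has a non-zero product with $\mathbf x_j$.

There are break rays both in $Z$ and in $\overline Z$. By (P3), each column of $\mathbf B$ has exactly one entry outside $\overline Z$ and exactly one outside $Z$.

Now restrict $\mathbf B$ to symmetric intervals. On each orthant of radii, its matrix of slopes is non-singular and has one non-zero entry in each column. These entries therefore lie in different rows. Changing the sign of the $j$-th radius changes only column $j$, so the non-zero entry of that column stays in its row. Hence $\mathbf B$ has exactly one non-zero entry in each row and column, which is the stated condition. □

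Real matrices have no ties, so one formula solves all real matrices in $U_n$. Even for them, the constant $\mathbf e$ cannot be dropped.

**Proposition 5.2** *For $n\ge3$, no formula with only real constants solves all real matrices in $U_n$.*

**Proof.** These matrices form the open set $X=\{A:\det A\ne0,\ \det|A|\ne0\}$. Let $\mathcal R$ be the ring of rational functions having a denominator without zeros on $X$. Suppose that such a formula exists, and put $\mathbf b=([-\eta,\eta],0,\dots,0)$.

For each $A\in X$, as $\eta\downarrow0$, every subexpression has the value

$$f(A)+\eta\,[-g(A),g(A)]+O(\eta^2),$$

where $f\in\mathcal R$ and $g$ is a polynomial in elements of $\mathcal R$ and their absolute values. This follows by induction. Addition adds the pairs $(f,g)$, dualization gives $(f,-g)$, and multiplication gives $(f_1f_2,\ |f_1|g_2+|f_2|g_1)$. Inversion gives $(1/f,\ g/f^2)$, and here $f$ has no zero on $X$ because the formula is defined at $\eta=0$.

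For the output $\mathbf x_1$ we have $g(A)=(|A|^{-1})_{11}$. Let $\tilde A$ be $A$ with the sign of $a_{21}$ reversed. On the orthant where only $a_{21}$ is negative, $|A|=\tilde A$. On some open part of this orthant all functions inside the absolute values have constant sign, so $g$ agrees there with an element of $\mathcal R$. Therefore the rational function $(\tilde A^{-1})_{11}$ belongs to $\mathcal R$. But it has a pole at

$$A=\begin{pmatrix}1&1&1\\1&1&0\\2&0&1\end{pmatrix}\oplus I_{n-3}\in X,$$

where $\det\tilde A=0$ and the cofactor of $a_{11}$ is $1$. □

**Remark.** Proposition 3.2 of [8] asserts a Cramer-type formula for a real matrix whenever the products $a_{ik}\Delta_{ik}$ of the entries with their complementary minors have one sign. If $\Delta=\det A>0$, that formula gives

$$\operatorname{rad}\mathbf x_k=\Delta^{-1}\sum_i(-1)^{i+k}|\Delta_{ik}|\operatorname{rad}\mathbf b_i .$$

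The sign condition is not sufficient. For

$$A=\begin{pmatrix}1&1&2\\-1&2&1\\-2&1&1\end{pmatrix}$$

all nine products are positive, $\Delta=6$ and $\det|A|=-4$. With $\mathbf b=([-6,6],0,0)$ the formula returns $\mathbf x=([-1,1],[1,-1],[-3,3])$, for which $A\times\mathbf x=([-6,6],[-2,2],[-4,4])\ne\mathbf b$. The formula is correct if $A$ is non-singular and all $a_{ik}$ and $\Delta_{ik}$ are non-negative, since it then reduces to Cramer's rule for midpoints and for radii. This covers Vandermonde matrices with increasing non-negative nodes.

## 6 Finite algorithm

In the range of the iterative method of [5], [8], the parameter $K$ can be given explicitly. Let $\mathbf a_{ii}\notin\mathcal T$ for all $i$. Let $Q$ have zero diagonal and entries $\|1/\mathbf a_{ii}\|\,\|\mathbf a_{ij}\|$ for $i\ne j$, and assume $\rho(Q)<1$. This holds under the convergence conditions of [8].

The iteration map satisfies a componentwise Lipschitz estimate with matrix $Q$, so $\mathbf A\in U_n$. For two right-hand sides at distance $\beta$, the vector $d$ of componentwise distances between the solutions satisfies $d_i\le(Qd)_i+\|1/\mathbf a_{ii}\|\beta$. So the number $K$ below is at least $\kappa(\mathbf A)$.

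**Finite Algorithm**

1. Compute $K=\|(I-Q)^{-1}\|\max_i\|1/\mathbf a_{ii}\|$.
2. For each $J\in\mathcal J$, compute $\mathbf y_J$ and the norm of its residual.
3. Return the intervals with endpoints $\xi_k$ from (6).

By Proposition 3.1, the result is the exact solution. For any $\mathbf A\in U_n$ with entries in $D^*$, the cells are the orthants. In that case one may replace $\mathcal J$ by the $4^n$ cell matrices and take $K$ from (5). The number of operations is exponential in both cases, so the algorithm shows that a closed formula exists but is no practical substitute for iteration.
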